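# Exact Distributed Principal Component Analysis at the Rate of Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal Component Analysis (PCA) compresses data and decorrelates its features by projecting onto the leading $K$ eigenvectors of the covariance matrix. When the samples are spread over a network, Gang and Bajwa showed that a one time-scale method reaches a neighborhood of these eigenvectors at a linear rate. Later methods are exact, but their guaranteed rates deteriorate polynomially as the eigengap closes. This paper introduces the Covariance Exchange Algorithm (CEA), a deterministic one time-scale method that sends $O(K)$ vectors per link per iteration on average. On a network with spectral gap $\gamma$, its error decays as $e^{-\sqrt\gamma\,t/36}$ after a start-up period, whatever the positive eigengap, the dimension and the differences between the local datasets. The start-up is logarithmic in the eigengap and nearly linear in an effective rank of the covariance matrix. A version with no tuning parameters decays as $e^{-\gamma t/64}$. Both versions remain linearly convergent when the eigengap is zero. The savings in communications are paid for with local memory and computation.

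## I. Introduction

Principal Component Analysis (PCA) [2] replaces a high-dimensional sample by a few features that are uncorrelated and retain as much variance as possible. Any orthonormal basis of the principal subspace retains the variance, but decorrelation requires the eigenvectors themselves. In many applications the samples are held by machines that can talk only to their neighbors in a network. The main cost of finding the eigenvectors is then the amount of data sent over the links.

Distributed PCA algorithms usually combine an eigenvector iteration with network averaging. The speed of the first is set by the eigengap of the covariance matrix, and the speed of the second by the spectral gap of the network. In the existing guarantees these two costs multiply. Yet a machine holding the whole covariance matrix would resolve a small eigengap with no communications at all. This suggests letting each machine learn the part of the matrix that matters and solve the eigenvalue problem locally. We show that this can be done with short messages, and that the linear rate then depends on the network alone.

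### A. Relation to Prior Work

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance matrix, $g=(\lambda_K-\lambda_{K+1})/\lambda_K$ the relative eigengap, and $\gamma$ the spectral gap of the network.

Distributed power methods [4], [5] run a consensus loop inside every iteration. Gang and Bajwa [1] removed this loop in their Distributed Sanger's Algorithm (DSA), which builds on [3]. Their main theorem assumes distinct leading eigenvalues, a start that is not orthogonal to the target, and a small constant step size $\alpha$. It asserts linear convergence to an $O(\alpha)$-neighborhood of the eigenvectors. They left open exact linear convergence and the case of repeated eigenvalues.

Exact convergence was later obtained through tracking, in FAST-PCA [6] for the eigenvectors and in DeEPCA [7] for the principal subspace. DeEPCA reaches accuracy $\varepsilon$ in about $\gamma^{-1/2}g^{-1}\log(1/\varepsilon)$ rounds. The best dependence on $g$ that we know of in this literature is due to Aguié, Even and Massoulié [8], whose ADePM needs about $\gamma^{-1/2}g^{-1/2}\log^2(1/\varepsilon)$ rounds. Both have inner consensus loops whose lengths are set using spectral information. Methods for general objectives on the Stiefel manifold, such as [9] and the parameter-free method of [10], address a broader problem in which the natural target is a stationary point. With a central server, a local covariance matrix can serve as a preconditioner [11], [12], provided that the local datasets are statistically similar.

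Several ingredients of our algorithm have precedents. Truncated covariance matrices are gossiped in [13]. The closest mechanism is PowerGossip [14], which exchanges low-rank projections of the differences between neighbors and needs no consensus step size. Its guarantee is for random projections, and it loses a factor $d/K$ in the rate for messages of rank $K$ in dimension $d$. Variables shared between neighbors appear in CHOCO-Gossip [15]. FedNL [16] learns Hessians from compressed corrections and obtains local rates that do not depend on conditioning. Our acceleration is the over-relaxation of alternating projections studied in [17]. What we add is a choice of projections adapted to PCA and a global, dimension-free analysis of it.

### B. Our Contributions

We give (1) a new algorithm for distributed PCA, (2) a proof of exact convergence at a linear rate that depends only on the network, and (3) a linear convergence guarantee that needs no eigengap.

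For a network of $M$ nodes and a covariance matrix $C$, define the effective rank $r$ and the logarithmic factor $L$ by

$$r=\log_2\det\Big(I+\frac{C}{\lambda_K}\Big),\qquad L=\log_2\frac{4M\operatorname{tr}C}{\lambda_K}. \tag{1}$$

Then $K\le r\le 1.45\operatorname{tr}C/\lambda_K$. We prove that every node has the leading $K$ eigenvectors, with relative residual at most $\varepsilon$, after

$$O\bigg(\frac1{\sqrt\gamma}\log\frac1\varepsilon+\frac{r}{K\sqrt\gamma}\log^2\Big(\frac{2r}K\Big)\log\frac{2r}{\max\{g,\varepsilon\}}+\frac{MrL}{K\gamma^2}\bigg) \tag{2}$$

rounds, each of which carries $K$ vectors per link in each direction. The implied constant is absolute.

For a given network and effective rank, (2) improves the dependence on the eigengap in [7], [8] from polynomial to logarithmic. For $\varepsilon<g$, each further digit of accuracy costs $O(\gamma^{-1/2})$ rounds, as it does for accelerated averaging [18]. The algorithm uses no random initialization and no knowledge of the spectrum of the data. Its limitations are discussed in Section VI.

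### C. Notation and Organization

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The superscript $(t)$ is the iteration index and is dropped when it is clear.

Section II formulates the problem and Section III presents the algorithm. Section IV analyzes an idealized iteration with uncompressed messages. Section V uses that analysis to prove the main result, Theorem 3. Section VI compares communications costs, and Section VII concludes. The lemmas are stated and proved in Appendices A–E.

## II. Problem Formulation

There are $M\ge2$ nodes on a connected undirected graph. The weight matrix $W=[w_{ij}]$ is symmetric, nonnegative and doubly stochastic, with $w_{ij}>0$ exactly when $i=j$ or $i$ and $j$ are neighbors. Let $\beta<1$ be the second largest modulus of its eigenvalues, and let $\gamma=1-\beta$. All results also hold with any smaller positive value of $\gamma$.

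Node $i$ holds a data matrix $Y_i\in\mathbb R^{d\times N_i}$. With $N=\sum_iN_i$, put

$$C_i=\frac MN Y_iY_i^T,\qquad C=\frac1M\sum_{i=1}^MC_i .$$

We use only that each $C_i$ is positive semidefinite. A common rescaling of the $C_i$ does not affect the estimates below, so the nodes need not know $M$ or $N$.

Let $q_1,\dots,q_d$ be orthonormal eigenvectors of $C$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Set $\lambda_{d+1}=0$, and write

$$Q_\ell=[q_1\ \cdots\ q_\ell],\qquad\Lambda_\ell=\operatorname{diag}(\lambda_1,\dots,\lambda_\ell),\qquad\Delta_\ell=\lambda_\ell-\lambda_{\ell+1}.$$

Our only standing assumption on the spectrum is $\lambda_K>0$.

At iteration $t$, node $i$ outputs a matrix $X_i^{(t)}\in\mathbb R^{d\times K}$ with orthonormal columns. We measure the error by

$$\operatorname{err}(t)=\Big(\sum_{i=1}^M\big\|CX_i^{(t)}-X_i^{(t)}\Lambda_K\big\|_F^2\Big)^{1/2}. \tag{3}$$

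This controls both goals of PCA, since $\|X_i^TCX_i-\Lambda_K\|_F\le\operatorname{err}(t)$. It also controls the angles used in [1]. Suppose that all eigenvalues different from $\lambda_k$ are at distance at least $\Delta$ from it. Then the sine of the angle between the $k$th column of $X_i$ and the eigenspace of $\lambda_k$ is at most $\operatorname{err}(t)/\Delta$. When an eigenvalue is repeated, different nodes may choose different vectors in its eigenspace.

As in [1], one *unit* of communications is the transmission of a real $d\times K$ matrix over every link in each direction. Local computations are taken to be exact.

## III. The Proposed Algorithm

Call an ordered pair $(i,j)$ with $w_{ij}>0$ an *arc*. Loops are arcs too, and they need no communications. Each arc carries two $d\times d$ matrices: a private matrix $P_{ij}$ known to node $i$, and a shared matrix $Z_{ij}$ known to both endpoints. The algorithm moves low-rank pieces between these matrices while keeping their weighted average equal to $C$. Since node $i$ knows all of $P_{ij}-Z_{ij}$, it can choose the most useful piece to move.

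The matrices need not stay symmetric, so we use Schur vectors in place of eigenvectors. Every real square matrix has an *ordered real Schur form* $URU^T$ with the following properties:

- $U$ is orthogonal, and $R$ is block upper triangular with diagonal blocks of size one or two.
- Each block of size two has equal diagonal entries and off-diagonal entries of opposite signs.
- The diagonal of $R$, which lists the real parts of the eigenvalues, is nonincreasing.

This is the usual real Schur form [19], followed by a rotation in each block of size two. The columns of $U$ are the *Schur vectors*. Wherever a decomposition is not unique, any choice is allowed.

The algorithm has two versions, which differ in a relaxation factor $\omega$ and an epoch length $n$. The constants $\delta$ and $\tau=n/\delta$ are used only in the analysis.

| Version | $\omega$ | $n$ | $\delta$ | $\tau$ |
|---|---|---|---|---|
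| Parameter-free | $1$ | $1$ | $\gamma/64$ | $64/\gamma$ |
| Accelerated | $2/(1+\sqrt\gamma/4)$ | $\lceil8/\sqrt\gamma\rceil$ | $1/4$ | at most $36/\sqrt\gamma$ |

For $b\ge1$, *epoch* $b$ consists of the iterations $(b-1)n\le t<bn$. If $2^a$ is the largest power of two dividing $b$, these iterations use the *width*

$$p_t=\min\Big\{d,\ K\Big\lceil\frac{2^a}{(a+1)^2}\Big\rceil\Big\}. \tag{4}$$

Most epochs have width $K$, and a few are wider. Epochs affect only the width, so there is no inner loop.

**Algorithm 1: Covariance Exchange Algorithm (CEA)**

**Initialize:** $P_{ij}=2C_i$ and $Z_{ij}=0$ for every arc.

**For** $t=0,1,\dots$, each node $i$ does the following.

1. *Estimate.* Form $A_i=\sum_jw_{ij}P_{ij}$ and its Schur vectors $u_{i,1},\dots,u_{i,d}$. Output $X_i^{(t)}=[u_{i,1}\ \cdots\ u_{i,K}]$.
2. *Communicate.* For each arc $(i,j)$, let $D_{ij}=P_{ij}-Z_{ij}$. Let $\Pi_{ij}$ be the orthogonal projector onto the span of the $K$ leading left singular vectors of $D_{ij}$ and the vectors $D_{ij}u_{i,1},\dots,D_{ij}u_{i,p_t}$. Send $\Pi_{ij}D_{ij}$ to node $j$.
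3. *Transfer.* Set $\tilde P_{ij}=P_{ij}-\frac\omega2\Pi_{ij}D_{ij}$ and $\tilde Z_{ij}=Z_{ij}+\frac\omega2\Pi_{ij}D_{ij}$.
4. *Combine.* Set
$$P_{ij}\leftarrow(1-\omega)\tilde P_{ij}+\omega\sum_lw_{il}\tilde P_{il},\qquad Z_{ij}\leftarrow(1-\omega)\tilde Z_{ij}+\frac\omega2(\tilde Z_{ij}+\tilde Z_{ji}).$$

After step 2, both endpoints of a link can update $Z_{ij}$ and $Z_{ji}$ without further messages. The message has rank at most $K+p_t$, so it can be sent as $2(K+p_t)$ vectors. At most $b/2^a$ of the first $b$ epochs have exponent $a$. Their widths therefore sum to at most $Kb(1+\pi^2/6)<3Kb$, and

$$\text{the first } t \text{ iterations cost at most } 8(t+n) \text{ units.} \tag{5}$$

If a link carries only one unit per round, we split each message over several rounds, and (5) bounds the number of rounds.

The two groups of directions in step 2 have different roles. The singular vectors bring every $A_i$ coarsely close to $C$. The images of the Schur vectors then make $A_i$ agree with $C$ to high accuracy on the leading eigenvectors.

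## IV. Convergence Analysis of the Uncompressed Iteration

Stack the blocks $\sqrt{w_{ij}}(P_{ij}^{(t)}-C)$ and $\sqrt{w_{ij}}(Z_{ij}^{(t)}-C)$, over all arcs, into a tall matrix $E^{(t)}$ with $d$ columns. Also put

$$G^{(t)}=(E^{(t)})^TE^{(t)},\qquad E_i^{(t)}=A_i^{(t)}-C.$$

A stacked vector $x$ has a private block $x_{ij}\in\mathbb R^d$ and a shared block $x'_{ij}\in\mathbb R^d$ for each arc. We define three orthogonal projectors on such vectors.

- $B$ maps each pair $(x_{ij},x'_{ij})$ to $\frac12(x_{ij}-x'_{ij},\ x'_{ij}-x_{ij})$.
- $B^{(t)}$ does the same and then multiplies both blocks by $\Pi_{ij}^{(t)}$.
- $\Gamma$ is defined by letting $I-\Gamma$ replace $x_{ij}$ with $\sqrt{w_{ij}}\sum_l\sqrt{w_{il}}\,x_{il}$ and $x'_{ij}$ with $\frac12(x'_{ij}+x'_{ji})$.

Steps 3 and 4 of the algorithm then read

$$E^{(t+1)}=(I-\omega\Gamma)(I-\omega B^{(t)})E^{(t)}. \tag{6}$$

Let $\mathcal H=\{x:\sum_{i,j}\sqrt{w_{ij}}(x_{ij}+x'_{ij})=0\}$. This subspace contains the ranges of the three projectors and the columns of $E^{(0)}$. It therefore contains the columns of every $E^{(t)}$.

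Replacing $B^{(t)}$ by $B$ gives the uncompressed iteration matrix

$$\mathcal T=(I-\omega\Gamma)(I-\omega B).$$

This iteration would need $d\times d$ messages, and we use it only for comparison. The two-dimensional calculation in the next proof follows [17].

**Theorem 1.** *For both versions and every $x\in\mathcal H$,*

$$\|Bx\|^2+\|\Gamma x\|^2\ge\frac\gamma{32}\|x\|^2\qquad\text{and}\qquad\|\mathcal T^nx\|\le(1-2\delta)\|x\|. \tag{7}$$

*Proof.* The projectors $B$ and $\Gamma$ act in the same way on each of the $d$ coordinates, so we may take $d=1$. Let $\sigma=\sqrt\gamma/4$.

First suppose that $x\in\mathcal H$ and $\Gamma x=0$. We can then write

$$x_{ij}=\sqrt{w_{ij}}\,a_i,\qquad x'_{ij}=\sqrt{w_{ij}}\Big(\frac{a_i+a_j}2+y_{ij}\Big),\qquad y_{ij}=y_{ji}.$$

Let $\bar a$ be the mean of the $a_i$. Define $\alpha,\zeta\ge0$ by $\alpha^2=\sum_i(a_i-\bar a)^2$ and $\zeta^2=\sum_{i,j}w_{ij}y_{ij}^2$. The cross terms cancel by symmetry, so

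$$2\|Bx\|^2=\frac14\sum_{i,j}w_{ij}(a_i-a_j)^2+\zeta^2\ge\frac\gamma2\alpha^2+\zeta^2.$$

The vector whose private and shared entries are $\sqrt{w_{ij}}\,\bar a$ is orthogonal to $x$. Subtracting it from $x$ cannot decrease the norm, and hence

$$\|x\|^2\le\alpha^2+(\alpha+\zeta)^2\le3\alpha^2+2\zeta^2\le\frac{12}\gamma\|Bx\|^2.$$

In particular, $\|Bx\|\ge\sigma\|x\|$.

By Jordan's lemma on pairs of projectors (see [20, Ch. VII]), $\mathcal H$ is an orthogonal sum of lines and planes that are invariant under both $B$ and $\Gamma$. On each plane both projectors have rank one, and their ranges meet at an angle $\theta\in(0,\pi/2)$. The preceding estimate shows that $\sin\theta\ge\sigma$, and that $B$ and $\Gamma$ do not both vanish on any of the lines.

The eigenvalues of $B+\Gamma$ are thus at least $1$ on the lines and equal to $1\pm\cos\theta$ on the planes. Since $1-\cos\theta\ge\sigma^2/2=\gamma/32$, the first inequality follows.

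If $\omega=1$, then $\mathcal T$ vanishes on the lines and has norm $\cos\theta\le1-\gamma/32$ on the planes. This proves the second inequality for the parameter-free version.

For the accelerated version, let $\nu=\omega-1=\frac{1-\sigma}{1+\sigma}\le e^{-2\sigma}$. On a line, $\mathcal T$ has norm at most $\nu$. On a plane, it has determinant $\nu^2$ and trace $-2\nu+\omega^2\cos^2\theta$. The trace lies in $[-2\nu,2\nu]$ because $\omega^2(1-\sigma^2)=4\nu$. Both eigenvalues therefore have modulus $\nu$.

The two singular values are at most $1$ and have product $\nu^2$, so their squares sum to at most $1+\nu^4$. The off-diagonal entry of the complex Schur form thus has modulus at most $1-\nu^2$. Using $\sigma\le1/4$ and $n\sigma\ge2$, the norm of $\mathcal T^n$ on $\mathcal H$ is at most

$$\nu^n+n\nu^{n-1}(1-\nu^2)\le(1+5n\sigma)e^{-2n\sigma}\le11e^{-4}<\tfrac12 .\qquad\blacksquare$$

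## V. Convergence Analysis of the Covariance Exchange Algorithm (CEA)

The recursion (6) multiplies $E^{(t)}$ from the left by contractions. As Lemma 1 in Appendix A records, $\|E^{(t)}V\|$ and $\|E^{(t)}V\|_F$ are therefore nonincreasing for every fixed matrix $V$. Accuracy gained in any direction is never lost. This lets us analyze the algorithm in stages, although the nodes never know which stage they are in.

Throughout, put

$$\kappa=\frac{\omega(2-\omega)\gamma}{192},\qquad\eta=\frac1{4\tau}.$$

We have $\kappa=\gamma/192$ in the parameter-free version and $\kappa\ge\gamma^{3/2}/384$ in the accelerated one. In both versions, $\tau\ge32$ and $\tau/\kappa=O(\gamma^{-2})$.

We first bound the time needed for coarse agreement. The proof uses a log-determinant potential, a device familiar from quasi-Newton analysis [21].

**Theorem 2.** *Let $0<s\le\lambda_K$. Then $\|E^{(t)}\|\le s$ for all*

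$$t\ge t_*(s):=\frac1\kappa\Big(\frac{6Mr\lambda_K}{Ks}+2\ln\frac{2M\operatorname{tr}C}s\Big).$$

*Proof.* Define

$$\xi_t=\|G^{(t)}\|,\qquad J^{(t)}=G^{(t)}-G^{(t+1)}\succeq0,\qquad\Phi_t=\ln\det(I+G^{(t)}/s^2).$$

Lemma 3 in Appendix B shows that $\kappa G^{(t)}\preceq J^{(t)}+K^{-1}(\operatorname{tr}J^{(t)})I$. Hence

$$\xi_{t+1}\le(1-\kappa)\xi_t+\operatorname{tr}J^{(t)}/K .$$

Suppose that $\xi_T>s^2$. Then $\xi_t>s^2$ for all $t\le T$, and concavity of $\ln\det$ gives

$$\Phi_t-\Phi_{t+1}\ge\operatorname{tr}\big[(s^2I+G^{(t)})^{-1}J^{(t)}\big]\ge\frac{\operatorname{tr}J^{(t)}}{2\xi_t}.$$

It follows that $\xi_{t+1}\le\xi_t\exp\big(-\kappa+2(\Phi_t-\Phi_{t+1})/K\big)$. Multiplying over $t<T$ and using $\Phi_T\ge0$, we obtain

$$\kappa T<2\Phi_0/K+\ln(\xi_0/s^2). \tag{8}$$

By Lemma 1, $\xi_0\le(2M\operatorname{tr}C)^2$ and $G^{(0)}\preceq4\sum_iC_i^2$. Therefore

$$\Phi_0\le\sum_i\ln\det\Big(I+\frac{4C_i^2}{s^2}\Big)\le2\sum_i\ln\det\Big(I+\frac{2C_i}s\Big)\le2M\ln\det\Big(I+\frac{2C}s\Big)\le\frac{3Mr\lambda_K}s .$$

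The first step uses $\det(I+X+Y)\le\det(I+X)\det(I+Y)$ for $X,Y\succeq0$. The second uses $1+x^2\le(1+x)^2$ for $x\ge0$, and the third uses concavity. The last uses $\ln(1+yx)\le y\ln(1+x)$ with $y=2\lambda_K/s\ge1$, together with $4\ln2<3$. Substituting into (8) gives $T<t_*(s)$. $\blacksquare$

We can now state the main theorem. Define

$$s_0=\frac{\lambda_K}{300(\tau+L)},\qquad T_0=n\Big\lceil\frac{t_*(s_0)}n\Big\rceil .$$

Let $h=2^a$, where $a\ge0$ is the least integer with $K\lceil2^a/(a+1)^2\rceil\ge4r$. Then

$$T_0=O\Big(\frac{Mr(\tau+L)}{K\kappa}\Big)=O\Big(\frac{MrL}{K\gamma^2}\Big),\qquad h=O\Big(\frac rK\log^2\frac{2r}K\Big). \tag{9}$$

Neither quantity involves an eigengap or the dimension.

**Theorem 3.** *Let $C_1,\dots,C_M$ be any positive semidefinite matrices whose average has $\lambda_K>0$. Both versions of CEA satisfy the following.*

*(i) If $\Delta_K>0$, then for all $t\ge T_1:=T_0+h\tau\ln(\sqrt r\,\lambda_K/\Delta_K)$,*

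$$\operatorname{err}(t)\le\Delta_K\exp\Big(-\frac{t-T_1}\tau\Big).$$

*(ii) With no assumption on the eigengaps, for all $t\ge T_2:=T_0+h\tau\ln(8r^{3/2})$,*

$$\operatorname{err}(t)\le\lambda_K\exp\Big(-\frac{t-T_2}{h\tau}\Big).$$

*Proof.* Let $m$ be the number of eigenvalues of $C$ that are at least $\lambda_K/2$. Each contributes at least $\log_2(3/2)>1/2$ to $r$, so $m\le2r$.

**Stage I: coarse agreement.** For $t\ge T_0$, Theorem 2 and Lemma 1 give

$$\|E_i^{(t)}\|\le\|E^{(t)}\|\le s_0\le\frac{\eta\lambda_K}{16},\qquad\|E_i^{(t)}\|_F\le2M\operatorname{tr}C. \tag{10}$$

Let $\Omega_i$ be the off-diagonal part of the Schur form of $A_i$, and let $x=\lambda_K/s_0=300(\tau+L)$. Since $x>10^4$, both $L/x$ and $(\log_2x)/x$ are at most $1/300$. Lemma 2(b) in Appendix A then gives

$$\|E_i^{(t)}\|+\|\Omega_i^{(t)}\|\le9s_0\log_2\frac{4M\operatorname{tr}C}{s_0}=9\lambda_K\frac{L+\log_2x}x\le\frac{\lambda_K}{16}. \tag{11}$$

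**Stage II: the wide epochs.** The quantity $\lceil2^a/(a+1)^2\rceil$ is nondecreasing in $a$. Hence every epoch whose index is a multiple of $h$ has width at least $\min\{d,4r\}$.

Consider such an epoch starting at or after $T_0$. By (11) and Lemma 5 in Appendix D, at each of its iterations the span of the first $p_t$ Schur vectors of $A_i$ contains the columns of a matrix $V_i$ with

$$\tfrac14\lambda_K\|V_i-Q_m\|_F\le2\|E_iQ_m\|_F .$$

Together with (10), this verifies the hypotheses of Lemma 4 in Appendix C for $Q=Q_m$ and $H=(\lambda_K/4)I$. The epoch therefore multiplies $\|EQ_m\|_F$ by at most $1-\delta$. No other iteration increases this norm, so for all $t\ge T_0$,

$$\|E^{(t)}Q_m\|_F\le\sqrt m\,s_0(1-\delta)^{\lfloor(t-T_0)/(nh)\rfloor}\le\frac\eta4\sqrt r\,\lambda_K\exp\Big(-\frac{t-T_0}{h\tau}\Big). \tag{12}$$

**Stage III: separation of the spectrum.** Call an index $\ell\ge K$ *admissible* if $\lambda_\ell\ge3\lambda_K/4$ and $\Delta_\ell>0$. Such an index satisfies $\ell\le m$. Define

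$$\mu_\ell=\frac{\lambda_\ell+\lambda_{\ell+1}}2,\qquad H_\ell=\sum_{j=1}^d\min\Big\{\lambda_j-\mu_\ell,\ \frac{\Delta_\ell}2\Big\}q_jq_j^T . \tag{13}$$

All eigenvalues of $H_\ell$ have modulus at least $\Delta_\ell/2$. Those with index $j>m$ have modulus $\mu_\ell-\lambda_j\ge(\lambda_\ell-\lambda_j)/2\ge\lambda_K/8$. By (10) and (12),

$$\|E^{(t)}H_\ell^{-1}\|\le\frac2{\Delta_\ell}\|E^{(t)}Q_m\|_F+\frac{8s_0}{\lambda_K}\le\eta\qquad\text{for }t\ge T_0+h\tau\ln\frac{\sqrt r\,\lambda_K}{\Delta_\ell}. \tag{14}$$

For these $t$, Lemma 1 gives $\|E_iH_\ell^{-1}\|\le\eta<1/5$, so Lemma 6 in Appendix E applies at every node. We keep the first $K$ columns in its part (b), and sum the squares over the nodes using Lemma 1. This yields

$$\operatorname{err}(t)\le9\|E^{(t)}Q_\ell\|_F . \tag{15}$$

To prove (ii), let $m'$ be the number of eigenvalues that are at least $3\lambda_K/4$. The gaps $\Delta_K,\dots,\Delta_{m'}$ sum to at least $\lambda_K/4$, and there are at most $2r$ of them. Some admissible $\ell$ therefore has $\Delta_\ell\ge\lambda_K/(8r)$. For this index, (15) holds for all $t\ge T_2$. Since $\|EQ_\ell\|_F\le\|EQ_m\|_F$, part (ii) follows from (12).

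**Stage IV: convergence at the network rate.** Suppose that $\Delta_K>0$, so that $K$ is admissible. For $t\ge T_1$, (14) holds with $\ell=K$, and (12) gives $\|E^{(t)}Q_K\|_F\le\eta\Delta_K/4$.

Every width is at least $K$. Lemma 6(a) thus verifies the remaining hypothesis of Lemma 4, for $Q=Q_K$ and $H=H_K$, in *every* epoch that starts at or after $T_1$. At least $(t-T_1)/n-2$ such epochs are complete by time $t$. By (15),

$$\operatorname{err}(t)\le\frac{9\eta}4e^{2\delta}\Delta_K\exp\Big(-\frac{t-T_1}\tau\Big).$$

Since $\eta\le1/128$ and $\delta\le1/4$, this proves (i). $\blacksquare$

**Corollary 1.** *Let $0<\varepsilon<1$ and $g=\Delta_K/\lambda_K\ge0$. Then $\operatorname{err}(t)\le\varepsilon\lambda_K$ for all*

$$t\ge T_0+h\tau\ln\frac{8r^{3/2}}{\max\{g,\varepsilon\}}+\tau\ln\frac1\varepsilon .$$

*The accelerated version reaches this accuracy at the communications cost (2). The parameter-free version does so with $\sqrt\gamma$ replaced by $\gamma$ in (2).*

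*Proof.* Use Theorem 3(i) if $\varepsilon<g$ and Theorem 3(ii) otherwise. The costs follow from (5) and (9). $\blacksquare$

## VI. Comparison of Communications Costs

Our comparison is analytical, and we report no numerical experiments. The bounds in [5], [7], [8] concern the sine of the largest principal angle to the principal subspace. When $\Delta_K>0$, this sine is at most $\operatorname{err}(t)/\Delta_K$. We therefore apply Corollary 1 with $g\varepsilon$ in place of $\varepsilon$.

In the table, $\chi=\max_i\|C_i\|/\lambda_K$. The first three rows are taken from Table 2 of [8] and omit the dependence on the initial point.

| Method | Order of the communications cost |
|---|---|
| Distributed power method [5] | $\gamma^{-1/2}g^{-1}\log\frac1\varepsilon\,\log\frac\chi{g\varepsilon}$ |
| DeEPCA [7] | $\gamma^{-1/2}g^{-1}\log\frac1\varepsilon\,\log\frac\chi g$ |
| ADePM [8] | $\gamma^{-1/2}g^{-1/2}\log\frac1\varepsilon\,\log\frac\chi{g\varepsilon}$ |
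| Accelerated CEA | $\gamma^{-1/2}\big(\log\frac1\varepsilon+h\log\frac{2r}g\big)+T_0$ |

As an example, suppose that $\lambda_j\le c\lambda_K(K/j)^a$ for all $j$, with constants $c\ge1$ and $a>1$. This allows any eigengap. An integral comparison gives $r=O(K)$, and the cost of CEA becomes

$$O\Big(\frac1{\sqrt\gamma}\log\frac1{g\varepsilon}+\frac{M\log(2MK)}{\gamma^2}\Big).$$

The earlier methods could avoid a small eigengap by iterating on $p>K$ vectors. That requires a suitable $p$ to be chosen, and it multiplies the cost of every round by $p/K$. In CEA, the wide epochs matter only during the start-up.

Any improvement in the order of the rate in Theorem 3(i) would also improve on accelerated averaging. Indeed, take $K=1$ and $C_i=\begin{pmatrix}2&a_i\\a_i&1\end{pmatrix}$ with $|a_i|\le1$. The leading eigenvector makes the angle $\frac12\arctan(2\bar a)$ with the first axis, so finding it computes the mean $\bar a$ to comparable accuracy.

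The result has two limitations. First, $T_0$ grows with $M$, $r/K$ and $1/\gamma$, and we do not claim that it is optimal. The bounds in [7], [8] can be smaller when the eigengap and the accuracy are moderate. Second, a direct implementation of CEA uses $O(d^2)$ memory per link and decomposes $d\times d$ matrices in every iteration. The earlier methods need only products with $C_i$ and operations on $d\times K$ matrices.

## VII. Conclusion

We have given a deterministic one time-scale algorithm that finds the leading eigenvectors exactly at every node of a connected network. When $\lambda_K>\lambda_{K+1}$, its linear rate has the same order as that of average consensus, and the eigengap enters only through a logarithm in the start-up. Convergence remains linear when eigenvalues are repeated, and the unaccelerated version needs no tuning.

It remains open whether the factor $M/\gamma^2$ in the start-up can be reduced to $\gamma^{-1/2}$, up to logarithms. It would also be useful to obtain the same rate with local memory that is linear in $d$, and to allow quantized messages.

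## Appendix A: Statements and Proofs of Auxiliary Lemmas

### A. Statement and Proof of Lemma 1

**Lemma 1.** *Let $E=E^{(t)}$ and $\tilde E=(I-\omega B^{(t)})E$.*

*(a) We have $G^{(t)}-G^{(t+1)}=\omega(2-\omega)\big(E^TB^{(t)}E+\tilde E^T\Gamma\tilde E\big)\succeq0$. Hence $\|E^{(t)}V\|$ and $\|E^{(t)}V\|_F$ are nonincreasing in $t$ for every fixed $V$.*

*(b) For every $v\in\mathbb R^d$,*

$$\sum_i\|E_iv\|^2\le\|Ev\|^2\qquad\text{and}\qquad\frac12\sum_{i,j}w_{ij}\|D_{ij}v\|^2=\|BEv\|^2\le\|Ev\|^2 .$$

*(c) We have $G^{(0)}\preceq4\sum_iC_i^2$, and $\|E^{(t)}\|_F\le2M\operatorname{tr}C$ for all $t$.*

*Proof.* An orthogonal projector $\Pi$ satisfies $(I-\omega\Pi)^2=I-\omega(2-\omega)\Pi$. Applying this twice to (6) gives (a).

Since $E_i=\sum_jw_{ij}(P_{ij}-C)$, the first claim in (b) follows from Jensen's inequality. The second follows from the definition of $B$.

For (c), we compute

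$$G^{(0)}=\sum_i\big[(2C_i-C)^2+C^2\big]=4\sum_iC_i^2-2MC^2.$$

Finally, $\sum_i\operatorname{tr}(C_i^2)\le(\sum_i\operatorname{tr}C_i)^2=(M\operatorname{tr}C)^2$, and (a) extends the bound to all $t$. $\blacksquare$

### B. Statement and Proof of Lemma 2

In Lemmas 2, 5 and 6 we fix a node and an iteration. We write the ordered real Schur form as

$$A_i=C+E_i=URU^T,\qquad R=\Theta+\Omega,$$

where $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_d)$ is the diagonal part of $R$. Part (b) below is a variant of the classical logarithmic bound for triangular truncation [22].

**Lemma 2.** *(a) Let $X$ consist of the first $\ell$ columns of $U$, and let $\Omega_{[\ell]}$ be the leading $\ell\times\ell$ block of $\Omega$. Then $\|\Omega_{[\ell]}\|_F\le\sqrt2\|E_iX\|_F$.*

*(b) If $\|E_i\|\le s$ and $\|E_i\|_F\le f$, where $0<s\le f$, then $\|\Omega\|\le8s\log_2(2f/s)$.*

*Proof.* Since $C$ is symmetric, $S:=R-R^T=U^T(E_i-E_i^T)U$. For $k\ne l$ we have $R_{kl}R_{lk}\le0$, and so

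$$R_{kl}^2+R_{lk}^2\le S_{kl}^2 . \tag{16}$$

Summing over $k<l\le\ell$ gives $\|\Omega_{[\ell]}\|_F^2\le\frac12\|X^T(E_i-E_i^T)X\|_F^2\le2\|E_iX\|_F^2$. This proves (a).

For (b), let $\mathcal U(\cdot)$ denote the strictly upper triangular part of a square matrix. We claim that, for every integer $j\ge0$,

$$\|S'\|\le b\ \text{ and }\ \|S'\|_F^2\le2^jb^2\quad\Longrightarrow\quad\|\mathcal U(S')\|\le(2j+1)b .$$

For $j=0$ this follows from $\|\mathcal U(S')\|\le\|S'\|_F$. For $j\ge1$, choose $k$ so that the rows before row $k$ carry at most half of $\|S'\|_F^2$, and so do the rows after it. Then $\mathcal U(S')$ is the sum of three pieces:

- the block with rows $\le k$ and columns $>k$;
- the block with rows $<k$ and column $k$;
- the direct sum of the strictly upper triangular parts of the principal submatrices on the indices $<k$ and $>k$.

The first two pieces have norm at most $b$. The third has norm at most $(2j-1)b$ by induction, which proves the claim.

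Apply the claim to $S$ with $b=2s$ and $j=\lceil2\log_2(f/s)\rceil$. The remainder $\Omega-\mathcal U(S)$ is symmetric and block diagonal. Its only nonzero entries are the subdiagonal entries of $R$ and their mirror images, so (16) bounds its norm by $2s$. Thus $\|\Omega\|\le4s(j+1)\le8s\log_2(2f/s)$. $\blacksquare$

## Appendix B: Statement and Proof of Lemma 3

**Lemma 3.** *The matrix $J=G^{(t)}-G^{(t+1)}$ satisfies $\kappa G^{(t)}\preceq J+K^{-1}(\operatorname{tr}J)I$.*

*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $D_{ij}$, with $\sigma_{d+1}=0$. The range of $\Pi_{ij}$ contains the $K$ leading left singular vectors, so

$$\|(I-\Pi_{ij})D_{ij}\|^2\le\sigma_{K+1}^2\le\frac1K\sum_{k\le K}\sigma_k^2\le\frac1K\|\Pi_{ij}D_{ij}\|_F^2 .$$

Fix a unit vector $v$. Summing over the arcs with weights $w_{ij}/2$ gives

$$\|(B-B^{(t)})Ev\|^2\le\|B^{(t)}E\|_F^2/K .$$

Put $a=\|B^{(t)}Ev\|$ and $b=\|\Gamma\tilde Ev\|$, with $\tilde E$ as in Lemma 1. The projectors $B^{(t)}$ and $B-B^{(t)}$ have orthogonal ranges, so $\|BEv\|^2\le a^2+\|B^{(t)}E\|_F^2/K$. Since $E=\tilde E+\omega B^{(t)}E$, we also have $\|\Gamma Ev\|^2\le(b+2a)^2\le5(a^2+b^2)$. Theorem 1 now gives

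$$\frac\gamma{32}\|Ev\|^2\le6(a^2+b^2)+\frac1K\|B^{(t)}E\|_F^2 .$$

By Lemma 1(a), $\omega(2-\omega)(a^2+b^2)=v^TJv$ and $\omega(2-\omega)\|B^{(t)}E\|_F^2\le\operatorname{tr}J$. Multiplying the last display by $\omega(2-\omega)/6$ completes the proof. $\blacksquare$

## Appendix C: Statement and Proof of Lemma 4

**Lemma 4.** *Fix $Q\in\mathbb R^{d\times\ell}$ and an invertible $H\in\mathbb R^{d\times d}$ with $\|E^{(t_0)}H^{-1}\|\le\eta$. Suppose that for every node $i$ and every $t_0\le t<t_0+n$ there is a matrix $V_i^{(t)}$ whose columns lie in the span of the first $p_t$ Schur vectors of $A_i^{(t)}$, and which satisfies*

$$\|H(V_i^{(t)}-Q)\|_F\le2\|E_i^{(t)}Q\|_F .$$

*Then $\|E^{(t_0+n)}Q\|_F\le(1-\delta)\|E^{(t_0)}Q\|_F$.*

*Proof.* Fix $t$ in the given range. By Lemma 1(a), $\|E^{(t)}H^{-1}\|\le\eta$. The choice of $\Pi_{ij}$ gives $(I-\Pi_{ij})D_{ij}V_i=0$. Using both claims of Lemma 1(b),

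$$\begin{aligned}\|(B-B^{(t)})EQ\|_F^2&=\sum_i\frac12\sum_jw_{ij}\|(I-\Pi_{ij})D_{ij}(Q-V_i)\|_F^2\\&\le\sum_i\|E(Q-V_i)\|_F^2\le\eta^2\sum_i\|H(Q-V_i)\|_F^2\\&\le4\eta^2\sum_i\|E_iQ\|_F^2\le4\eta^2\|EQ\|_F^2 .\end{aligned}$$

Now rewrite (6) as

$$E^{(t+1)}Q=\mathcal TE^{(t)}Q+\omega(I-\omega\Gamma)(B-B^{(t)})E^{(t)}Q .$$

The last term has Frobenius norm at most $4\eta\|E^{(t_0)}Q\|_F$. Unrolling $n$ steps, and using $\|\mathcal T\|\le1$ and Theorem 1, we obtain

$$\|E^{(t_0+n)}Q\|_F\le(1-2\delta+4n\eta)\|E^{(t_0)}Q\|_F .$$

The lemma follows because $4n\eta=\delta$. $\blacksquare$

## Appendix D: Statement and Proof of Lemma 5

**Lemma 5.** *Let $m$ be the number of eigenvalues of $C$ that are at least $\lambda_K/2$. Suppose that $\|E_i\|+\|\Omega\|\le\lambda_K/16$ and $\min\{d,4r\}\le p\le d$. Then there is a matrix $V$, with columns in the span of the first $p$ Schur vectors, such that*

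$$\|V-Q_m\|_F\le\frac8{\lambda_K}\|E_iQ_m\|_F .$$

*Proof.* If $p=d$, take $V=Q_m$. Otherwise $p\ge4r$. This forces $\lambda_p\le\lambda_K/4$, since the contrary would give $r\ge p\log_2(5/4)>r$.

The symmetric matrix $\Theta-U^TCU=U^TE_iU-\Omega$ has norm at most $\lambda_K/16$. Weyl's inequality therefore gives $|\theta_j-\lambda_j|\le\lambda_K/16$ for all $j$.

Split $U=[U_1\ U_2]$ after column $p$ or $p-1$, choosing a position that does not cut a diagonal block of $R$. Then $U_2^TA_i=R_{22}U_2^T$, where the trailing block $R_{22}$ involves only indices $j\ge p$. Hence

$$\|R_{22}\|\le\frac{\lambda_K}4+\frac{\lambda_K}{16}+\|\Omega\|\le\frac{3\lambda_K}8 .$$

For $k\le m$, multiplying $A_iq_k=\lambda_kq_k+E_iq_k$ by $U_2^T$ gives

$$(R_{22}-\lambda_kI)U_2^Tq_k=U_2^TE_iq_k .$$

Since $\lambda_k\ge\lambda_K/2$, we obtain $\|U_2^Tq_k\|\le8\|E_iq_k\|/\lambda_K$. The matrix $V=U_1U_1^TQ_m$ has the required properties. $\blacksquare$

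## Appendix E: Statement and Proof of Lemma 6

The proof combines three classical tools: the Lyapunov inertia argument [23], the Riccati equation of an invariant subspace, and a residual bound of Kahan's type (see [24] for the last two). We give the details because the hypothesis is in a weighted norm.

**Lemma 6.** *Let $\Delta_\ell>0$, let $H=H_\ell$ be as in (13), and suppose that $\|E_iH^{-1}\|\le1/5$. Let $X$ consist of the first $\ell$ Schur vectors of $A_i$.*

*(a) There is a matrix $V$ with the same range as $X$ such that $\|H(V-Q_\ell)\|_F\le2\|E_iQ_\ell\|_F$.*

*(b) We have $\|CX-X\Lambda_\ell\|_F\le9\|E_iQ_\ell\|_F$.*

*Proof.* Write $Q=Q_\ell$, $\Lambda=\Lambda_\ell$, $\mu=\mu_\ell$ and $\rho=\|E_iQ\|_F$. Let $Q_\perp$ and $\Lambda_\perp$ hold the remaining eigenvectors and eigenvalues of $C$. They are empty if $\ell=d$.

*The invariant subspace.* By (13), $H(C-\mu I)\succeq H^2$. For $x\ne0$ this gives

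$$x^TH(A_i-\mu I)x\ge\|Hx\|^2-\|Hx\|\,\|E_ix\|\ge\tfrac45\|Hx\|^2>0 .$$

So $x^THx$ strictly increases along every nonzero solution of $\dot x=(A_i-\mu I)x$. No such solution is constant or periodic, and hence no eigenvalue of $A_i$ has real part $\mu$.

Let $\mathcal X_+$ and $\mathcal X_-$ be the invariant subspaces of $A_i$ for the eigenvalues with real part above and below $\mu$. Solutions in $\mathcal X_+$ tend to zero in backward time, so $H$ is positive definite on $\mathcal X_+$. In the same way, $H$ is negative definite on $\mathcal X_-$. The dimensions of the two subspaces sum to $d$, and $H$ has $\ell$ positive and $d-\ell$ negative eigenvalues. Therefore $\dim\mathcal X_+=\ell$. By the ordering of the Schur form, $X$ spans $\mathcal X_+$.

Every nonzero $x\in\mathcal X_+$ satisfies

$$0<x^THx\le\frac{\Delta_\ell}2\big(\|Q^Tx\|^2-\|Q_\perp^Tx\|^2\big).$$

Consequently, $\mathcal X_+$ is the range of a matrix $V=Q+Q_\perp\Psi$ with $\|\Psi\|\le1$.

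*Proof of (a).* The matrix $Q_\perp^T-\Psi Q^T$ has norm at most $\sqrt2$ and annihilates $\mathcal X_+$. In particular, it annihilates $A_iV=CV+E_iV$, which gives

$$\Psi\Lambda-\Lambda_\perp\Psi=(Q_\perp^T-\Psi Q^T)E_iV .$$

Index the rows of $\Psi$ by $j>\ell$ and its columns by $k\le\ell$. The $(j,k)$ entry on the left is $(\lambda_k-\lambda_j)\Psi_{jk}$, and $\lambda_k-\lambda_j\ge\mu-\lambda_j>0$. Hence

$$\|H(V-Q)\|_F\le\sqrt2\,\|E_iV\|_F\le\sqrt2\Big(\rho+\frac15\|H(V-Q)\|_F\Big).$$

Rearranging gives $\|H(V-Q)\|_F\le2\rho$, and therefore also $\|E_iV\|_F\le7\rho/5$.

*Proof of (b).* We have $X=VS$ with $S=Q^TX$. Since $\|V\|\le\sqrt2$, the singular values of $S$ lie in $[1/\sqrt2,1]$. In particular, $\|E_iX\|_F\le7\rho/5$.

Let $\Theta_{[\ell]}$ be the leading $\ell\times\ell$ block of $\Theta$. Invariance gives $A_iX=X(\Theta_{[\ell]}+\Omega_{[\ell]})$. By Lemma 2(a),

$$\rho':=\|CX-X\Theta_{[\ell]}\|_F=\|X\Omega_{[\ell]}-E_iX\|_F\le(1+\sqrt2)\frac{7\rho}5 .$$

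Multiplying by $Q^T$ shows that $\|\Lambda S-S\Theta_{[\ell]}\|_F\le\rho'$.

Take a singular value decomposition $S=O_1\Sigma O_2^T$, and define the symmetric matrices

$$\Lambda'=O_1^T\Lambda O_1,\qquad\Theta'=O_2^T\Theta_{[\ell]}O_2,\qquad\Xi=\Lambda'-\Theta'.$$

Then $\|\Lambda'\Sigma-\Sigma\Theta'\|_F\le\rho'$, and

$$\rho'\|\Xi\|_F\ge\operatorname{tr}\big[\Xi(\Lambda'\Sigma-\Sigma\Theta')\big]=\operatorname{tr}(\Sigma\,\Xi^2)\ge\|\Xi\|_F^2/\sqrt2 .$$

The Hoffman–Wielandt inequality [20] states that the Euclidean distance between the ordered spectra of two symmetric matrices is at most their Frobenius distance. It gives $\|\Lambda-\Theta_{[\ell]}\|_F\le\|\Xi\|_F\le\sqrt2\rho'$. Finally,

$$\|CX-X\Lambda\|_F\le(1+\sqrt2)\rho'\le\frac75(1+\sqrt2)^2\rho\le9\rho .\qquad\blacksquare$$
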